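# A Series Test for Strong Convergence of the Perturbed Projected Landweber Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perturbed projected Landweber (PPLW) algorithm of Byrne and Moudafi seeks a solution of $Gw=b$ in a closed convex set $S$, using projections onto larger sets $S_k$ that converge to $S$. In Hilbert space its iterates converge weakly when a solution exists. We ask when this can be improved to strong convergence for every choice of the $S_k$.

When some solution lies in the relative interior of $S$, and in particular when $S$ is affine, we give a necessary and sufficient condition, valid for every bounded $G$. For injective $G$ it is the divergence of one explicit series $\sum\nu_k$. In an example with singular values $(i!)^{-p}$ and $d$ linear constraints, strong convergence can fail exactly when $(d-1)p>1$.

Suppose that $G$ is injective, $S$ is affine and $k\nu_k$ is eventually small. Then, under a source condition, the partial sums of the series also give the worst-case error, up to a constant factor in the exponent.

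**Key Words:** projected Landweber algorithm; split equality; outer approximation; strong convergence; lower bounds.

## 1 Introduction

Byrne and Moudafi [3] obtained their perturbed algorithm for the split equality problem (SEP) as a special case of the PPLW algorithm. Their Theorem 10.1 allows the sets $S_k$ to approach $S$ arbitrarily slowly, provided that they contain $S$. They end by noting that in Hilbert space the convergence is weak, and they suggest regularization as a way to make it strong. In this paper we determine, under a relative-interior condition, the problems for which no regularization is needed.

For affine $S$ the unperturbed algorithm always converges strongly, so any failure is caused by the perturbation. For alternating projections with bounded intersection, stability under perturbations that need not contain the sets is equivalent to regularity [1, 5]. With the inclusion $S\subseteq S_k$, some ill-posed problems are stable and others are not, even when they have the same operator and the same solution set.

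We separate the two cases by a series test (Theorem 6.2). When the test fails, the iterates can be kept at almost their initial distance from the solution set (Theorem 6.1). For injective $G$ and affine $S$ the same series gives an upper bound on the error and, when its terms are small, a corresponding lower bound (Theorem 7.1).

## 2 Preliminaries

Let $H$ and $K$ be real Hilbert spaces, $G:H\to K$ a bounded linear operator, $b\in K$, and $S\subseteq H$ a closed convex set. We scale the equation so that $\|G\|\le1$, and we assume throughout that
$$Z=\{w\in S\,|\,Gw=b\}$$
is not empty. Let $V=\ker G$ and $R_t=(I+tG^*G)^{-1}$ for $t>0$. Let $I_j$ be the set of integers in $[2^j,2^{j+1})$. The *relative interior* of $S$ is its interior in its closed affine hull.

**Definition 2.1** For a closed subspace $M$ of $H$, let $N=(M+V)^\perp$ and
$$\nu_k=\inf\{\|Gu\|^2\,|\,u\in R_kN,\ \|u\|=1\},\qquad k\ge1,$$
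with $\nu_k=+\infty$ if $N=\{0\}$. We say that $M$ *passes the test* if
$$\dim V/(V\cap M)<\infty\qquad\text{and}\qquad\sum_{k=1}^\infty\nu_k=+\infty. \tag{2.1}$$

For injective $G$ only the second condition matters. In that case $R_kN$ consists of the vectors $u$ that minimize the Tikhonov function $\|Gw\|^2+k^{-1}\|w\|^2$ over $w\in u+M$. If $G$ has closed range, only the first condition matters, since $R_kN\subseteq V^\perp$.

**Lemma 2.1** *For $f\in H$ we have $R_tf\to P_Vf$ as $t\to\infty$, and*
$$\sum_{k=1}^\infty\|GR_kf\|^2\le\|f\|^2. \tag{2.2}$$
*If $u=R_t(w+G^*v)$ and $e=\|Gw\|+\|v\|/t$, then*
$$\|Gu\|\le e,\qquad\|u-w\|\le\tfrac12\sqrt t\,e. \tag{2.3}$$

**Proof:** The first two claims follow from the spectral theorem and the bound $\sum_k\lambda(1+k\lambda)^{-2}\le1$ for $\lambda\ge0$. The spectral theorem also gives $\|GR_tw\|\le\|Gw\|$, $\|GR_tG^*\|\le1/t$ and $\|R_tG^*\|\le1/(2\sqrt t)$. Since $u-w=R_tG^*(v-tGw)$, we obtain (2.3). ∎

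## 3 The Perturbed PLW Algorithm

We use Mosco's form [11] of epi-convergence.

**Definition 3.1** A sequence $(S_k)$ of closed convex sets is an *outer approximation* of $S$ if

- (i) $S\subseteq S_k$ for all $k$; and
- (ii) whenever $k_n\to\infty$, $x^n\in S_{k_n}$ and $x^n\rightharpoonup x$, we have $x\in S$.

Fix $\epsilon\in(0,1)$. All step-lengths $\gamma_k$ lie in $[\epsilon,2-\epsilon]$.

**Algorithm 3.1 (PPLW)** Given $w^0\in H$, let
$$w^{k+1}=P_{S_k}\big(w^k-\gamma_kG^*(Gw^k-b)\big). \tag{3.1}$$

We call the problem *outer stable* if $\{w^k\}$ converges strongly for every outer approximation, every starting point and every choice of step-lengths.

In the rest of this section, and in the proofs, we translate a chosen solution $z$ to the origin, so that $0\in S$ and $b=0$. Since $P_{S_k}$ is nonexpansive and $\gamma_k(2-\gamma_k)\ge\epsilon$, every $q\in S_k$ satisfies
$$\|w^{k+1}-q\|^2\le\|w^k-q\|^2-\epsilon\|Gw^k\|^2+4\|Gq\|\,\|Gw^k\|. \tag{3.2}$$
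As in [3], it follows that $\{\|w^k-q\|\}$ is decreasing for $q\in Z$, that $Gw^k\to0$, and that all weak cluster points lie in $Z$. Therefore $\{w^k\}$ converges weakly to some $w^*\in Z$ [2, Theorem 5.5]. For injective $G$ this argument does not need condition (ii).

We shall keep track of the accumulated residual. Given an initial vector $v^0\in K$, let
$$v^{k+1}=v^k+\gamma_kGw^k,\qquad\mu^k=w^k-\gamma_kG^*Gw^k-w^{k+1}.$$
Then $\mu^k$ is normal to $S_k$ at $w^{k+1}$, and
$$w^{k+1}+G^*v^{k+1}=w^k+G^*v^k-\mu^k. \tag{3.3}$$
For $k\ge1$ put
$$e_k=\|Gw^k\|+\frac{\|v^k\|}{k},\qquad h_k=\frac{\epsilon\|v^k\|^2}{16k},\qquad\beta=\frac{\epsilon}{128}.$$
Note that $h_k\le ke_k^2$. The next lemma is a one-step form of Hardy's inequality [7].

**Lemma 3.1** *For any closed convex sets $S_k\supseteq S$ and all $k\ge1$,*
$$h_{k+1}-\epsilon\|Gw^k\|^2\le h_k-\beta e_k^2, \tag{3.4}$$
*and*
$$\|w^{k+1}\|^2+h_{k+1}\le\|w^k\|^2+h_k-\beta e_k^2. \tag{3.5}$$
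*In particular, $\sum e_k^2<\infty$.*

**Proof:** We have $\|v^{k+1}\|^2\le(1+\frac1{2k})\|v^k\|^2+4(1+2k)\|Gw^k\|^2$, so that
$$\frac{\|v^{k+1}\|^2}{k+1}\le\frac{\|v^k\|^2}{k}-\frac{\|v^k\|^2}{4k^2}+8\|Gw^k\|^2.$$
Multiplying by $\epsilon/16$ and using $e_k^2\le2\|Gw^k\|^2+2\|v^k\|^2/k^2$ gives (3.4). Adding (3.2) with $q=0$ gives (3.5). ∎

## 4 A Sufficient Condition for Strong Convergence

**Theorem 4.1** *Let $M$ be a closed subspace that passes the test. Suppose that there are $z\in Z$ and $r>0$ such that $z+m\in S$ for all $m\in M$ with $\|m\|\le r$. Then the problem is outer stable.*

**Proof:** Take $v^0=0$. For $m\in M$ with $\|m\|\le r$ we have $\langle\mu^k,m-w^{k+1}\rangle\le0$. Since $\|w^{k+1}+\mu^k\|\le\|w^k\|$, it follows that
$$2r\|P_M\mu^k\|\le2\langle\mu^k,w^{k+1}\rangle\le\|w^k\|^2-\|w^{k+1}\|^2.$$
Therefore $\sum\|P_M\mu^k\|<\infty$. Let $n^k=\sum_{i<k}P_{M^\perp}\mu^i$. By (3.3),
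$$w^k+G^*v^k+n^k=w^0-\sum_{i<k}P_M\mu^i.$$
Applying $P_V$, we see that $\{P_Vn^k\}$ is bounded.

The subspace $W=P_V(M^\perp)$ of $V$ is orthogonal to $V\cap M$, so it has finite dimension. Choose a linear map $J:W\to M^\perp$ with $P_VJ=I$, and let
$$p^k=w^0-\sum_{i<k}P_M\mu^i-JP_Vn^k.$$
Then
$$w^k+G^*v^k-p^k=JP_Vn^k-n^k\in M^\perp\cap V^\perp=N. \tag{4.1}$$

By its definition, $p^k=\sum_ic_{k,i}f_i$, where $|c_{k,i}|\le1$ and the $f_i$ are fixed vectors with $\sum\|f_i\|<\infty$. Hence $\{p^k\}$ is relatively compact, and $R_tp^k-P_Vp^k\to0$ as $t\to\infty$, uniformly in $k$. Moreover,
$$\|GR_tp^k\|\le g_t:=\sum_i\|GR_tf_i\|,\qquad\sum_{t=1}^\infty g_t^2<\infty,$$
by (2.2) and Minkowski's inequality.

From (4.1) we have $P_Vw^k=P_Vp^k$. This sequence is relatively compact and converges weakly to $w^*$, so it converges strongly. Let $\rho=\lim\|w^k-w^*\|$. Then $\|w^k-P_Vw^k\|\to\rho$, and we need to show that $\rho=0$.

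Let $k_j$ minimize $e_k$ over $I_j$, and put $\delta_j=e_{k_j}$. By Lemma 3.1, $\sum2^j\delta_j^2<\infty$. For $t\in I_j$ and $k=k_j$, let
$$u_t=R_t(w^k+G^*v^k-p^k)\in R_tN.$$
Since $\|Gw^k\|+\|v^k\|/t\le2\delta_j$, inequality (2.3) gives $\|Gu_t\|\le2\delta_j+g_t$ and
$$\|u_t-(w^k-P_Vw^k)\|\le\sqrt t\,\delta_j+\|R_tp^k-P_Vp^k\|\to0.$$
Suppose that $\rho>0$. Then $N\ne\{0\}$, so every $\nu_t$ is finite, and $\nu_t\le4\rho^{-2}(2\delta_j+g_t)^2$ for all large $t$. Consequently $\sum\nu_t<\infty$, contrary to (2.1). ∎

For injective $G$ the proof uses only the inclusion $S\subseteq S_k$. It then applies also to the half-space algorithm of [3, Section 7].

## 5 A Slowly Turning Path

Both of our lower bounds make the iterates follow a path on the unit sphere.

**Lemma 5.1** *Let $u_k\in R_k(M^\perp)$, $k\ge1$, be unit vectors. There are unit vectors $q_k$, vectors $r_k\in K$ and numbers $\eta_k>0$ such that, with $\Delta_k=q_{k+1}-q_k$,*
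$$\max\{\|Gq_k\|,\|Gq_{k+1}\|,\|\Delta_k\|\}\le\eta_k, \tag{5.1}$$
$$|\langle\Delta_k,m\rangle|\le\eta_k\|Gm\|\quad\text{for all }m\in M, \tag{5.2}$$
$$q_k+G^*r_k\in M^\perp,\qquad\|r_k\|\le k\eta_k, \tag{5.3}$$
*and*
$$\sum_{k\le n}\eta_k^2\le24+288\sum_{k<4n}\|Gu_k\|^2,\qquad\limsup k\eta_k^2\le576\limsup k\|Gu_k\|^2. \tag{5.4}$$
*If $u_k\rightharpoonup0$, then $q_k\rightharpoonup0$.*

**Proof:** Let $t_j$ minimize $\|Gu_k\|$ over $I_j$, and let $g_j$ be the minimum. Put $\bar u_j=\pm u_{t_j}$, choosing the signs successively so that the angle $\theta_j$ between $\bar u_j$ and $\bar u_{j+1}$ is at most $\pi/2$. We have
$$\bar u_j+G^*(t_jG\bar u_j)\in M^\perp,\qquad\|t_jG\bar u_j\|\le2^{j+1}g_j. \tag{5.5}$$
For $k=2^j(1+\tau)$ with $0\le\tau\le1$, let
$$q_k=\frac{\sin((1-\tau)\theta_j)}{\sin\theta_j}\,\bar u_j+\frac{\sin(\tau\theta_j)}{\sin\theta_j}\,\bar u_{j+1}.$$
If $\theta_j=0$, the coefficients are $1-\tau$ and $\tau$. For $k\in I_j$ let $\eta_k=8(g_j+g_{j+1})+2^{1-j}$.

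These points divide the great-circle arc from $\bar u_j$ to $\bar u_{j+1}$ into $2^j$ equal parts. Both coefficients lie in $[0,1]$. With (5.5), this gives (5.1), (5.3) and the claim about weak convergence. Since $\theta/\sin\theta<2$ on $(0,\pi/2]$, each coefficient changes by at most $2^{1-j}$ in one step. By (5.5), $|\langle\Delta_k,m\rangle|\le(4g_j+8g_{j+1})\|Gm\|$, which proves (5.2). Finally, (5.4) follows from
$$\eta_k^2\le192(g_j^2+g_{j+1}^2)+12\cdot4^{-j}$$
and the definition of $g_j$. ∎

**Lemma 5.2** *Suppose that $w^k=m^k+c_kq_k$ with $m^k\in M$, and that $aq_{k+1}\in S_k$ for some real $a$. Then*
$$\|w^{k+1}-aq_{k+1}\|^2\le\|w^k-aq_k\|^2-\epsilon\|Gw^k\|^2+|a|\eta_k\big(6\|Gw^k\|+3|c_k|\eta_k\big). \tag{5.6}$$

**Proof:** Since $q_k$ and $q_{k+1}$ are unit vectors, $\langle q_k,\Delta_k\rangle=-\frac12\|\Delta_k\|^2$ and
$$\|w^k-aq_{k+1}\|^2=\|w^k-aq_k\|^2-2a\langle w^k,\Delta_k\rangle.$$
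From (5.1), (5.2) and $\|Gm^k\|\le\|Gw^k\|+|c_k|\eta_k$ we get
$$|\langle w^k,\Delta_k\rangle|\le\eta_k\big(\|Gw^k\|+\tfrac32|c_k|\eta_k\big).$$
Now apply (3.2) with $q=aq_{k+1}$. ∎

## 6 Failure of Strong Convergence

**Theorem 6.1** *Let $z\in Z$ and $S\subseteq z+M$, where $M$ is a closed subspace that does not pass the test. For every $\delta\in(0,1)$ there are an outer approximation of $S$ and a point $w^0$ with $\|w^0-z\|=1$ such that, for every choice of step-lengths,*
$$\operatorname{dist}(w^k,Z)\ge1-\delta\quad\text{for all }k.$$
*If $S=z+M$ and $M$ has finite codimension, the sets $S_k$ converge to $S$ in the Hausdorff distance.*

**Proof:** We first find unit vectors $u_k\in R_k(M^\perp)$ with $u_k\rightharpoonup0$ and $\sum\|Gu_k\|^2<\infty$.

If $\sum\nu_k<\infty$, take unit vectors $u_k\in R_kN$ with $\|Gu_k\|^2\le\nu_k+k^{-2}$. Every weak cluster point lies in both $V^\perp$ and $V$, so $u_k\rightharpoonup0$.

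Otherwise $V/(V\cap M)$ has infinite dimension. So does $P_V(M^\perp)$, since its orthogonal complement in $V$ is $V\cap M$. Choose $n_i\in M^\perp$ such that the $P_Vn_i$ are orthonormal. By Lemma 2.1 there are $l_1<l_2<\cdots$ with
$$\sum_{k\ge l_i}\|GR_kn_i\|^2\le2^{-i},\qquad\|R_kn_i-P_Vn_i\|\le1/i\quad\text{for }k\ge l_i.$$
Let $u_k=R_kn_i/\|R_kn_i\|$ for $l_i\le k<l_{i+1}$, using $i=1$ for $k<l_1$. Since $\|R_kn_i\|\ge\|P_Vn_i\|=1$, these vectors have the required properties.

Lemma 5.1 now gives $q_k\rightharpoonup0$ with $\sum\eta_k^2<\infty$. Choose $k_0$ so that
$$(3+9/\epsilon)\sum_{k\ge k_0}\eta_k^2\le\delta^2,$$
and number the iterations from $k_0$. Let
$$w^{k_0}=q_{k_0},\qquad S_k=S+\{cq_{k+1}\,|\,0\le c\le1\}.$$
Because $q_k\rightharpoonup0$ and $S$ is weakly closed, this is an outer approximation.

Each iterate has the form $m^k+c_kq_k$ with $m^k\in M$ and $0\le c_k\le1$. Taking $a=1$ in (5.6) and maximizing over $\|Gw^k\|$, we obtain
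$$\|w^{k+1}-q_{k+1}\|^2\le\|w^k-q_k\|^2+(3+9/\epsilon)\eta_k^2.$$
Therefore $\|w^k-q_k\|\le\delta$ for all $k$. By (5.3), the unit vector $q_k$ is orthogonal to $M\cap V$, which contains $Z$. Hence $\operatorname{dist}(w^k,Z)\ge1-\delta$.

If $S=M$, the Hausdorff distance between $S_k$ and $S$ is $\|P_{M^\perp}q_{k+1}\|$. This tends to zero when $M^\perp$ has finite dimension. ∎

**Theorem 6.2 (The Series Test)** *Suppose that some solution lies in the relative interior of $S$, and let $M$ be the closed linear span of $S-S$. The problem is outer stable if and only if (2.1) holds.*

**Proof:** This solution and this $M$ satisfy the geometric hypotheses of both Theorem 4.1 and Theorem 6.1. In the latter theorem the weak limit belongs to $Z$, so the convergence is not strong. ∎

## 7 The Worst-Case Rate

Now let $G$ be injective and $S=z+M$, so that $Z=\{z\}$ and $N=M^\perp$. We consider starting points that satisfy the *source condition*
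$$w^0-z\in M^\perp+\operatorname{ran}G^*. \tag{7.1}$$
When every $S_k$ equals $S$, the algorithm becomes, after one step, the Landweber iteration for $G|_M$. Condition (7.1) then gives the classical rate $\|w^k-z\|^2=O(1/k)$; compare [6, Chapter 6]. Outer approximation can destroy this rate even when it preserves strong convergence.

**Theorem 7.1** *Let $G$ be injective and $S=z+M$. There are positive constants $\alpha_0,\alpha_1,\alpha_2$, depending only on $\epsilon$, such that the following hold.*

*(a) For all closed convex sets $S_k\supseteq S$, all step-lengths, and every $w^0$ satisfying (7.1),*
$$\|w^k-z\|^2=O\Big(\exp\Big(-\alpha_1\sum_{j\le k}\min\{\nu_j,1/j\}\Big)\Big).$$

*(b) Suppose that $\limsup k\nu_k<\alpha_0$. For every choice of step-lengths there are an outer approximation, a point $w^0$ satisfying (7.1), and $c>0$ such that*
$$\|w^k-z\|^2\ge c\exp\Big(-\alpha_2\sum_{j\le k}\nu_j\Big)\quad\text{for all }k.$$

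We shall have $\alpha_0<1$, so in case (b) the two sums differ by a bounded amount.

**Proof:** (a) Choose $v^0$ with $w^0+G^*v^0\in N$. Since $M\subseteq S_k$, each $\mu^k$ is orthogonal to $M$. By (3.3),
$$w^k+G^*v^k\in N\quad\text{for all }k. \tag{7.2}$$
Let $\tilde\nu_k=\min\{\nu_k,1/k\}$ and $u=R_k(w^k+G^*v^k)$. By (2.3), $\tilde\nu_k\|u\|^2\le e_k^2$ and $\|w^k\|\le\|u\|+\frac12\sqrt k\,e_k$. Hence $\tilde\nu_k\|w^k\|^2\le\frac94e_k^2$. Also $\tilde\nu_kh_k\le e_k^2$. Inequality (3.5) now gives
$$\|w^{k+1}\|^2+h_{k+1}\le(1-\beta\tilde\nu_k/4)(\|w^k\|^2+h_k),$$
and we may take $\alpha_1=\beta/4$.

(b) Let
$$\Lambda=\frac{28}{\beta},\qquad\Gamma=\frac{61\Lambda}{\beta},\qquad\kappa=\frac1{5\Lambda\Gamma},\qquad\alpha_0=\frac{\kappa}{576}.$$
Apply Lemma 5.1 to unit vectors $u_k\in R_kN$ with $\|Gu_k\|^2\le\nu_k+k^{-2}$. By (5.4) there is $k_0$ such that $k\eta_k^2\le\kappa$ for $k\ge k_0$. Number the iterations from $k_0$, and start with $w^{k_0}=q_{k_0}$ and $v^{k_0}=r_{k_0}$. For the moment use the subspaces $S_k=M+\mathbb Rq_{k+1}$. By (5.3), both (7.1) and (7.2) hold.

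Write $w^k=m^k+c_kq_k$ with $m^k\in M$, and put
$$\xi_k=\eta_k\|w^k\|,\qquad s_k=e_k+\xi_k,\qquad D_k=\operatorname{dist}(w^k,\mathbb Rq_k)^2+h_k.$$
By (5.3), $c_k=\langle w^k,q_k\rangle+\langle r_k,Gm^k\rangle$. Therefore
$$|c_k|\eta_k\le\xi_k+k\eta_k^2\big(\|Gw^k\|+|c_k|\eta_k\big).$$
Since $k\eta_k^2\le\frac12$, we obtain
$$|c_k|\eta_k\le2\xi_k+\|Gw^k\|,\qquad\|Gm^k\|\le2s_k. \tag{7.3}$$

We need three estimates. First, $m^k+c_kq_{k+1}\in S_k$, so $\|\mu^k\|\le2\|Gw^k\|+|c_k|\eta_k\le3s_k$. As $S_k$ is a subspace,
$$\|w^{k+1}\|^2=\|w^k-\gamma_kG^*Gw^k\|^2-\|\mu^k\|^2\ge\|w^k\|^2-13s_k^2. \tag{7.4}$$
Second, take $a=\langle w^k,q_k\rangle$ in (5.6) and add (3.4). Using (7.3), and then $e_k^2\ge s_k^2-2\xi_ks_k$, we find that
$$D_{k+1}-D_k\le-\beta e_k^2+9\xi_ks_k\le-\beta s_k^2+11\xi_ks_k\le-\frac\beta2s_k^2+\frac{61}{\beta}\xi_k^2. \tag{7.5}$$
Third, (5.3), (7.2) and (7.3) give $\|m^k\|^2=\langle c_kr_k-v^k,Gm^k\rangle\le4ks_k^2$. Hence
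$$D_k\le\|m^k\|^2+h_k\le5ks_k^2. \tag{7.6}$$

Let $F_k=\|w^k\|^2-\Lambda D_k$. By (7.4) and (7.5),
$$F_{k+1}\ge F_k+s_k^2-\Gamma\eta_k^2\|w^k\|^2.$$
By (7.6), $\|w^k\|^2\le F_k+5\Lambda ks_k^2$. Since $5\Lambda\Gamma k\eta_k^2\le1$, it follows that
$$F_{k+1}\ge(1-\Gamma\eta_k^2)F_k.$$
We have $F_{k_0}\ge1-\Lambda\kappa\ge\frac12$ and $\Gamma\eta_k^2\le\frac12$. Consequently
$$\|w^k\|^2\ge F_k\ge\tfrac12\exp\Big(-2\Gamma\sum_{j\le k}\eta_j^2\Big).$$
Because $j\nu_j$ is bounded, (5.4) gives $\sum_{j\le k}\eta_j^2\le288\sum_{j\le k-k_0}\nu_j+O(1)$. This proves the estimate with $\alpha_2=576\Gamma$.

Finally, replace $S_k$ by its subset $M+\{cw^{k+1}\,|\,0\le c\le1\}$. This subset contains $w^{k+1}$, so the iterates do not change. They are bounded, $Gw^k\to0$, and $G$ is injective, so $w^k\rightharpoonup0$. The new sets therefore form an outer approximation. ∎

## 8 Finitely Many Linear Constraints

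Let $H=K=\ell^2$, $b=0$ and $(Gw)_i=\sigma_iw_i$, where $1\ge\sigma_1>\sigma_2>\cdots>0$ and $\sigma_{i+1}/\sigma_i\to0$. For an integer $d\ge1$ let
$$S=M=\Big\{w\ \Big|\ \sum_{i\equiv r\ (\mathrm{mod}\ d)}2^{-i}w_i=0\ \text{ for }r=1,\dots,d\Big\}. \tag{8.1}$$

**Theorem 8.1** *This problem is outer stable if and only if $\sum_i\sigma_{i+d-1}/\sigma_i=+\infty$.*

**Proof:** We write $\asymp$ for equality up to positive factors that depend only on $d$ and $(\sigma_i)$. The space $N$ is spanned by $d$ vectors with disjoint supports, and $G$ is diagonal. Hence $\nu_t$ is the least of the $d$ quotients
$$\frac{\sum_{j\equiv r}\sigma_j^2\pi_j}{\sum_{j\equiv r}\pi_j},\qquad\pi_j=\frac{4^{-j}}{(1+t\sigma_j^2)^2}.$$
For large $t$ choose $l$ with $t\sigma_{l+1}^2<1\le t\sigma_l^2$. Then $\pi_j\asymp4^{-j}$ for $j>l$, and $\pi_j\asymp4^{-j}t^{-2}\sigma_j^{-4}$ for $j\le l$.

Let $i$ be the first index beyond $l$ in a given residue class. In each sum, the part with $j>l$ is comparable to its first term. Since $\sigma_{j+1}/\sigma_j\to0$, the part with $j\le l$ is comparable to its last term. The denominator is therefore comparable to $4^{-i}$, and the quotient to
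$$\max\{\sigma_i^2,(t\sigma_{i-d})^{-2}\}.$$
This maximum is at most $1/t$ for $l<i\le l+d$, and at least $1/t$ for all other $i>d$. Thus
$$\nu_t\asymp\phi(t):=\min_{i>d}\max\{\sigma_i^2,(t\sigma_{i-d})^{-2}\}.$$

Put $\tau_i=1/(\sigma_i\sigma_{i-d})$ and $\rho_i=\sigma_i/\sigma_{i+1-d}$. The $i$th maximum equals $\sigma_i^2$ exactly when $t\ge\tau_i$. On $[\tau_i,\tau_{i+1}]$ we therefore have $\phi(t)=\min\{\sigma_i^2,(t\sigma_{i+1-d})^{-2}\}$, so that
$$t\phi(t)\le\rho_i,\qquad\int_{\tau_i}^{\tau_{i+1}}\phi(t)\,dt=\rho_i\Big(2-\frac{\sigma_{i+1-d}}{\sigma_{i-d}}-\frac{\sigma_{i+1}}{\sigma_i}\Big). \tag{8.2}$$
Since $\phi$ is nonincreasing, $\sum\nu_k$ and $\sum\rho_i$ converge or diverge together. Now apply Theorem 6.2. ∎

For $\sigma_i=(i!)^{-p}$ with $p>0$ we have $\rho_i\asymp i^{-(d-1)p}$, so the problem is outer stable exactly when $(d-1)p\le1$. With $\sigma_i=1/i!$, for instance, it is outer stable for $d=2$ and not for $d=3$. The operator and the solution set are the same in the two cases.

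At the threshold $(d-1)p=1$, (8.2) gives $k\nu_k\to0$ and $\sum_{j\le k}\nu_j\asymp\log\log k$ for large $k$. By Theorem 7.1, the worst-case error under (7.1) lies between two negative powers of $\log k$. With exact projections the error is $O(k^{-1/2})$.

## 9 The Perturbed SSEA

For the SEP we have $H=H_1\times H_2$, $S=C\times Q$, $G=[A\ \ {-B}]$ and $b=0$. The perturbed simultaneous split equality algorithm (PSSEA) of [3] is (3.1) with $S_k=C_k\times Q_k$. Theorems 4.1 and 7.1(a) apply to it directly.

Suppose that $Q$ is a closed subspace, that $y^0\in Q$, and that only $C$ is approximated. The PSSEA is then the PPLW algorithm in $H_1\times Q$ for the restriction of $G$. Every closed convex subset of that space containing $C\times Q$ has the form $C_k\times Q$. Theorem 6.2, applied in that space, is therefore an exact criterion for the PSSEA, provided that some solution has $x$ in the relative interior of $C$.

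When both sets are approximated, the test is no longer necessary for the PSSEA. Take $d=2$ and $p=2$ in Section 8, and let $x$ and $y$ be the odd and even coordinates. The test fails. However, the PSSEA separates into two problems with one constraint each, and every closed hyperplane $M$ passes the test.

To see this, note that the first condition in (2.1) holds and $\dim N\le1$. If $N=\mathbb Rn$ with $n\ne0$, the positive numbers $\psi_k=\langle R_kn,n\rangle$ tend to zero and satisfy
$$\psi_k-\psi_{k+1}=\langle GR_kn,GR_{k+1}n\rangle\le\|GR_kn\|^2\le\nu_k\psi_k.$$
Hence $\sum\nu_k=+\infty$.

## 10 Related Results

Hundal [8] showed that exact alternating projections need not converge strongly. Kopecká and Paszkiewicz [9] studied divergent products of projections onto three subspaces. Moving the iterates along a weakly null path by small rotations, as we do in Section 5, is an idea from such constructions. The first inequality in the proof of Theorem 4.1 is the interior-point argument of Moreau [10]. What we add is the cost of rotating while the Landweber step acts, measured by $\nu_k$, and the proof that no outer approximation can avoid this cost.

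Cegielski, Reich and Zalas [4] proved strong convergence of CQ-type methods under closed-range and bounded-regularity assumptions. De Bernardi and Miglierina [5] showed that, for a regular pair of sets with bounded intersection, alternating projections approach the intersection under all Attouch–Wets perturbations. Battistoni, Daniilidis, De Bernardi and Miglierina [1] proved the converse. Conditions of this type do not distinguish among the problems (8.1), since in all of them $G|_M$ is compact with non-closed range.

## 11 Conclusions

When a solution lies in the relative interior of $S$, weak convergence of the PPLW algorithm can be improved to strong convergence for all outer approximations exactly when (2.1) holds. Under the hypotheses of Theorem 7.1(b), the same series determines the worst-case rate up to a constant factor in the exponent.

Without the relative-interior condition, Theorems 4.1 and 6.1 remain valid but need not meet. In particular, we do not have an exact criterion for the nonnegative cone of $L^2$. The sets in our lower bounds need not be nested, and we do not claim that (2.1) is necessary when only nested approximations are allowed.
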